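# A Short Proof of Global Convergence of the LS-CD Hybrid Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

Yang, Luo, and Dai showed that the LS-CD hybrid conjugate gradient method, with their Wolfe-type line search, either reaches a stationary point or satisfies $\liminf\|g_k\|=0$. Their assumptions are that the objective is bounded below on the initial level set and has a Lipschitz gradient near that set. We give a short proof of the same theorem, based on the triangle inequality and one monotone quantity. It needs no Zoutendijk condition, no recursion for squared norms, and no divergent series. A small change in the argument replaces Lipschitz continuity by uniform continuity of the gradient on the level set.

## 1. Introduction

We study the unconstrained problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f$ is continuously differentiable with gradient $g$. Write $f_k=f(x_k)$ and $g_k=g(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. A conjugate gradient method starts from $x_0$ and $d_0=-g_0$ and computes

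$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{2}$$

where $\alpha_k>0$ comes from a line search. With the abbreviations

$$s_k=-g_k^Td_k,\qquad y_k=g_{k+1}-g_k, \tag{3}$$

the Liu-Storey (LS) parameter [1] and the conjugate descent (CD) parameter [2] are

$$\beta_{k+1}^{\rm LS}=\frac{g_{k+1}^Ty_k}{s_k},\qquad \beta_{k+1}^{\rm CD}=\frac{\|g_{k+1}\|^2}{s_k}. \tag{4}$$

Hybrid methods, which switch between two such formulas, go back to Touati-Ahmed and Storey [3] and Hu and Storey [4]; see the survey [5]. Yang, Luo, and Dai [6] combined LS with CD and proved global convergence under the line search and assumptions recalled in Section 2.

The shortest earlier proof known to us is the argument of Dai and Yuan [7], which [6] follows. It bounds the growth of $\|d_k\|^2/s_k^2$ and then contradicts Zoutendijk's condition [8] by means of the harmonic series. The recent analysis of Lucambio Pérez and Prudente [9] for vector optimization ends in the same way. Gilbert and Nocedal [10] developed another route through their Property (\*), under which a short step produces a small parameter. That route needs a bounded level set, Zoutendijk's condition, and further lemmas on blocks of consecutive steps.

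Our proof uses both halves of the hybrid formula. Suppose the gradients stay away from zero. The line search then forces $\|d_k\|/s_k$ to infinity, while the two bounds in (4) keep it bounded. No rates have to be compared.

Several ingredients are borrowed. The normalization by $s_k$ is from [7], the line search estimates go back to Wolfe [11], and our use of the LS bound is the idea behind Property (\*). Controlling growth factors by the decrease of the objective also appears in [9, Theorem 4.3], there for squared norms. What we add is the linear estimate (11) below, which gives boundedness directly.

Section 2 recalls the algorithm, and Section 3 proves the theorem. Section 4 compares the proof with the earlier one and extends it to uniformly continuous gradients.

## 2. Description of Algorithm

**Algorithm 1** (see [6]).

*Step 0.* Take $x_0\in R^n$, $0<\delta<1/2$, and $\delta<\sigma<1$. Put $d_0=-g_0$ and $k=0$.

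*Step 1.* Stop if $g_k=0$.

*Step 2.* Find $\alpha_k>0$ for which $x_{k+1}=x_k+\alpha_kd_k$ satisfies

$$f_k-f_{k+1}\ge\delta\alpha_ks_k,\qquad -\sigma s_k\le g_{k+1}^Td_k\le0. \tag{5}$$

*Step 3.* Form $d_{k+1}$ by (2) with

$$\beta_{k+1}=\max\bigl\{0,\min\{\beta_{k+1}^{\rm LS},\beta_{k+1}^{\rm CD}\}\bigr\}. \tag{6}$$

*Step 4.* Increase $k$ by one and return to Step 1.

The assumptions are those of [6].

**(H2.1)** The function $f$ is continuously differentiable, and it is bounded below on $L_0=\{x: f(x)\le f(x_0)\}$.

**(H2.2)** For some $L>0$ and some neighborhood $U$ of $L_0$, we have $\|g(x)-g(z)\|\le L\|x-z\|$ whenever $x,z\in U$.

The set $L_0$ need not be bounded. In computation, Step 1 is replaced by the test $\|g_k\|<\varepsilon$ with $\varepsilon>0$. Theorem 3 shows that this test is met after finitely many iterations.

## 3. Global Convergence of Algorithm

We begin with the descent property, which is proved as in [6].

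**Lemma 2.** *Every direction generated by Algorithm 1 satisfies*

$$s_k\ge\|g_k\|^2. \tag{7}$$

*Proof.* Equality holds for $k=0$. For $k\ge1$, we have $s_k=\|g_k\|^2-\beta_kg_k^Td_{k-1}$, where $\beta_k\ge0$ by (6) and $g_k^Td_{k-1}\le0$ by (5). $\square$

Thus $s_k>0$ until the algorithm stops. By (5), the values $f_k$ decrease and the iterates remain in $L_0$.

**Theorem 3.** *Under (H2.1) and (H2.2), either Algorithm 1 reaches $g_k=0$ for some $k$, or $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Otherwise, there is $\gamma>0$ with $\|g_k\|\ge\gamma$ for all $k$. Put $t_k=\|d_k\|/s_k$.

The second condition in (5) gives $(1-\sigma)s_k\le y_k^Td_k\le\|y_k\|\|d_k\|$. Together with (H2.2) and the first condition in (5), this yields

$$\frac{1-\sigma}{t_k}\le\|y_k\|\le L\alpha_k\|d_k\|\le\frac L\delta\,(f_k-f_{k+1})\,t_k. \tag{8}$$

Since $f_k-f_{k+1}\to0$ by (H2.1), it follows that $t_k\to\infty$.

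Let $\theta_k=\beta_{k+1}s_k/s_{k+1}$. By (4), (6), and (7),

$$0\le\theta_k\le\frac{\min\{\|g_{k+1}\|^2,\ \|g_{k+1}\|\|y_k\|\}}{\|g_{k+1}\|^2}\le\min\Bigl\{1,\frac{\|y_k\|}{\gamma}\Bigr\}. \tag{9}$$

The triangle inequality in (2), followed by (7), gives

$$t_{k+1}\le\frac{\|g_{k+1}\|+\beta_{k+1}\|d_k\|}{s_{k+1}}\le\frac1\gamma+\theta_kt_k. \tag{10}$$

For large $k$ we have $(1-\theta_k)(t_k-1/\gamma)\ge0$, which says that $1/\gamma+\theta_kt_k\le t_k+\theta_k/\gamma$. Hence, by (9) and (8), with $C=L/(\delta\gamma^2)$,

$$t_{k+1}\le t_k+\frac{\|y_k\|}{\gamma^2}\le\bigl(1+C(f_k-f_{k+1})\bigr)t_k\le e^{C(f_k-f_{k+1})}\,t_k. \tag{11}$$

So $t_ke^{Cf_k}$ is eventually nonincreasing. This is impossible, because $t_k\to\infty$ and $f_k$ is bounded below. $\square$

## 4. Comparison and Extension

After Lemma 2, the argument of [6, 7] has three stages.

1. A lower bound for $\alpha_k$ is inserted into the decrease condition and summed, giving Zoutendijk's condition $\sum t_k^{-2}<\infty$.
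2. The relation $d_k+g_k=\beta_kd_{k-1}$ is squared and rescaled, and a square is completed, giving $t_k^2\le t_{k-1}^2+\|g_k\|^{-2}$.
3. This recursion is solved to get $t_k^2\le(k+1)/\gamma^2$, so that the series in the first stage dominates a multiple of the harmonic series.

The second stage needs care. In [6, (33)], the term $2s_k/\|g_k\|^4$ is bounded by $2/\|g_k\|^2$, which would require the reverse of (7). Completing the square as in [7] repairs that step.

Our proof keeps only the one-step estimate (8) from the first stage and never sums the terms $t_k^{-2}$. The triangle inequality replaces the second stage, and monotonicity replaces the third. The gain comes from the LS bound in (9), which the earlier argument leaves unused. For the same reason, our proof is specific to the hybrid and does not cover the pure CD method.

Because no rates are compared, the Lipschitz constant is not essential. Li, Ni, and Zhang [12] avoid it by changing $\beta_k$ so as to enforce an angle condition. Algorithm 1 needs no such change.

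**Theorem 4.** *Suppose that (H2.1) holds and that $g$ is uniformly continuous on $L_0$. Then the conclusion of Theorem 3 holds. In particular, it holds whenever $f$ is continuously differentiable and $L_0$ is bounded.*

*Proof.* Argue by contradiction, with $\gamma$, $t_k$, and $\theta_k$ as before, and let $\ell_k=\|x_{k+1}-x_k\|$. Inequalities (9) and (10) did not use (H2.2). Neither did the first and last inequalities in (8), which read

$$1-\sigma\le\|y_k\|t_k,\qquad \ell_k\le\frac{(f_k-f_{k+1})\,t_k}{\delta}. \tag{12}$$

If $t_k$ were bounded along a subsequence, then along it $\ell_k\to0$, and so $y_k\to0$, contrary to (12). Thus $t_k\to\infty$.

Choose $\eta>0$ such that $\ell_k\le\eta$ implies $\|y_k\|\le\gamma/2$, and take $k$ so large that $t_k\ge2/\gamma$. If $\ell_k\le\eta$, then (9) and (10) give $t_{k+1}\le1/\gamma+t_k/2\le t_k$. If $\ell_k>\eta$, they give $t_{k+1}\le t_k+1/\gamma\le t_k+\ell_k/(\gamma\eta)$. In both cases, (12) yields

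$$t_{k+1}\le\bigl(1+C(f_k-f_{k+1})\bigr)t_k,\qquad C=\frac1{\delta\gamma\eta}. \tag{13}$$

Again $t_ke^{Cf_k}$ is eventually nonincreasing, which is a contradiction.

Finally, if $L_0$ is bounded, then it is compact. In that case $f$ is bounded below on $L_0$ and $g$ is uniformly continuous there. $\square$

## References

[1] Y. Liu and C. Storey, "Efficient generalized conjugate gradient algorithms, part 1: theory," *Journal of Optimization Theory and Applications*, vol. 69, pp. 129–137, 1991.

[2] R. Fletcher, *Practical Methods of Optimization*, 2nd edition, John Wiley & Sons, 1987.

[3] D. Touati-Ahmed and C. Storey, "Efficient hybrid conjugate gradient techniques," *Journal of Optimization Theory and Applications*, vol. 64, pp. 379–397, 1990.

[4] Y. F. Hu and C. Storey, "Global convergence result for conjugate gradient methods," *Journal of Optimization Theory and Applications*, vol. 71, pp. 399–405, 1991.

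[5] W. W. Hager and H. Zhang, "A survey of nonlinear conjugate gradient methods," *Pacific Journal of Optimization*, vol. 2, pp. 35–58, 2006.

[6] X. Yang, Z. Luo, and X. Dai, "A global convergence of LS-CD hybrid conjugate gradient method," *Advances in Numerical Analysis*, vol. 2013, Article ID 517452, 2013.

[7] Y. H. Dai and Y. Yuan, "A nonlinear conjugate gradient method with a strong global convergence property," *SIAM Journal on Optimization*, vol. 10, pp. 177–182, 1999.

[8] G. Zoutendijk, "Nonlinear programming, computational methods," in *Integer and Nonlinear Programming*, J. Abadie, Ed., pp. 37–86, North-Holland, 1970.

[9] L. R. Lucambio Pérez and L. F. Prudente, "On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization," arXiv:2611.37617, 2026.

[10] J. C. Gilbert and J. Nocedal, "Global convergence properties of conjugate gradient methods for optimization," *SIAM Journal on Optimization*, vol. 2, pp. 21–42, 1992.

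[11] P. Wolfe, "Convergence conditions for ascent methods," *SIAM Review*, vol. 11, pp. 226–235, 1969.

[12] B. Li, T. Ni, and Z. Zhang, "A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient," arXiv:2204.07930, 2022.
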